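# The Price of Bias Conditioning: Minimax Rates for New Clients in Federated Diffusion on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

SPIRE personalizes a federated diffusion model by freezing a shared backbone and fitting a small client embedding. In its Gaussian-mixture analysis the embedding is a bias. We determine how well this design can serve a new client. There are $k$ shared, bounded and possibly overlapping means in $\mathbb R^d$, each with identity covariance and population weight at least $1/(2k)$. Pre-training uses $m\ge n$ clients with $n$ samples each, and $N=mn\ge d$. The number $k$ and the diffusion time are fixed.

We prove that the minimax score error for a new client with $n$ samples is of order $1/n+\sqrt{d/N}$. A frozen backbone of $k$ vectors attains it if the client may use *signed* mixing weights. If the client may tune only the biases of the one-layer softmax score network, of any fixed width at least $2k^2$, the minimax error gains the term $N^{-2/(2k-1)}$. Reaching error $O(1/n)$ then takes $\Theta(dn+n^{k-3/2})$ clients instead of $\Theta(dn)$. Widening the backbone does not remove the gap. For fixed $d\ge k\ge4$, the least product of width and pre-training sample size at which bias conditioning reaches error $\varepsilon$ is $\varepsilon^{-\Theta(\log k)}$, whereas signed weights need only $O(\varepsilon^{-2})$.

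## 1 Introduction

A client that joins a federation after training would like to reuse the shared model and learn only a few numbers of its own. Ozkara, Zhou and Diggavi [1] proposed SPIRE for this purpose. They justify it on a symmetric two-component Gaussian mixture model (GMM) with a shared mean and individual mixing weights. The score of this model is a one-layer network in which the mixing weight enters as a bias. When the squared norm of the mean is at most $B$, their Theorem 2 states a score error of
$$O\Big(\frac{d^6B^8}{mn(1-e^{-2t})^2}\Big)+O\Big(\frac1n\Big).$$
With enough participants, then, a client pays only the dimension-free cost $1/n$ of its embedding. How many participants does this really take, and is a bias the right kind of embedding?

**Main idea.** Tuning biases selects a point in the *convex hull* of the backbone's Gaussian densities. When classes overlap, pre-training locates the means slowly. A convex combination of misplaced components can reproduce a true mean, but only by adding variance, and the score detects that variance. The *linear span* of the same densities is far more accurate. It contains every true component up to an error whose exponent does not depend on the number of classes.

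Under the assumptions in the abstract, our contributions are the following.

- **The minimax rate (Theorem 1).** The optimal error for a new client is $\Theta(1/n+\sqrt{d/N})$ for every fixed $k\ge2$. The lower bound holds in the two-component model of [1], for all algorithms. The upper bound uses two rounds of pre-training and one linear system on the client, of size at most $k\times k$.
- **The exact price of bias conditioning (Theorem 2).** At any fixed width $K\ge2k^2$, the optimal error is $\Theta(1/n+\sqrt{d/N}+N^{-2/(2k-1)})$. At such widths bias conditioning is optimal for $k=2$ and polynomially suboptimal for every $k\ge3$. The lower bound allows any pre-training algorithm and oracle biases.
- **The tradeoff between width and data (Theorem 3).** For $d\ge k$, we determine, up to absolute constant factors in the exponents, which pairs $(K,N)$ let bias conditioning reach a given error.

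**Personalized FL.** Guarantees for shared representations usually assume that the training tasks are diverse [2, 3]. Transfer learning for GMMs has been analyzed under separation [4]. Nguyen [5] shows that a new group in a hierarchical Dirichlet mixture gains from the other groups once these are sufficiently large and numerous. We assume neither diversity nor separation, and we find the number of clients needed up to constants.

**Conditional diffusion models.** Cheng et al. [6] prove transfer bounds under task diversity. Wu and Huang [7] prove oracle inequalities for participating clients under a compatibility condition. They also obtain near-minimax rates in a nonparametric model whose private mixture centres are fixed. The recovery of mixing weights for given components is studied in [8, 9]. Our difficulty comes from reweighting components that must themselves be learned.

**Learning GMMs.** Without separation, the mixing measure can be estimated at the optimal rate $(d/N)^{1/4}+N^{-1/(4k-2)}$, and the sampled density at squared Hellinger rate $d/N$ [10–13]. Neither result gives the rate for a *reweighted* mixture. Plugging in the estimated means gives a squared-error bound containing $N^{-1/(2k-1)}$, a term that Theorem 1 removes.

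We borrow several tools. The pre-training step is the PCA and moment-matching scheme of [11, 12]. The hard instances adapt the moment-matching constructions of [10, 11] and the weak-signal symmetric mixture of [13]. The client's estimator is linear aggregation [14]. From Diakonikolas and Kane [15] we take two ideas: integrating the square of a function to show that it nearly vanishes at all means, and covering the resulting near-zero set. To our knowledge, the minimax rates for new clients and the lower bounds for frozen backbones are new.

## 2 Problem setup: new clients and frozen backbones

Fix $k\ge2$ and $B>0$. An *instance* consists of means $\mu_1,\dots,\mu_k\in\mathbb R^d$, not necessarily distinct, and probability vectors $w^{(0)},\dots,w^{(m)}$, such that
$$\|\mu_i\|^2\le B,\qquad \bar w_i:=\frac1m\sum_{j=1}^m w^{(j)}_i\ge\frac1{2k}\qquad(1\le i\le k).$$
Client $j$ holds $n$ samples from $q^{(j)}=\sum_iw_i^{(j)}\mathcal N(\mu_i,I)$, and all samples are independent. Clients $1,\dots,m$ take part in pre-training. Client $0$ is new, and its weights are arbitrary. We write $\Gamma^\star=\sum_iw_i^{(0)}\delta_{\mu_i}$ for its mixing measure. As in [1], there are many clients with few samples each. We assume throughout that
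$$m\ge n\ge2,\qquad N:=mn\ge d.$$

**Diffusion models.** At time $t\ge0$, the Ornstein–Uhlenbeck forward process turns $q^{(j)}$ into $q_t^{(j)}=\sum_iw_i^{(j)}\mathcal N(e^{-t}\mu_i,I)$. The error of a score estimate $s$ is
$$\mathcal L_t(s)=\mathbb E_{X\sim q^{(0)}_t}\big\|s(X)-\nabla\log q_t^{(0)}(X)\big\|^2 .$$
Fix $t$. The *minimax error* $\mathcal R$ is the infimum of all $\varepsilon$ for which some procedure achieves $\mathcal L_t\le\varepsilon$ with probability at least $0.9$ on every instance. The procedure may use the data of all $m+1$ clients.

**Bias conditioning.** The one-layer architecture of [1], extended to width $K$, is
$$s(x)=\sum_{l=1}^K\omega_l(x)\,e^{-t}\nu_l-x,\qquad \omega_l(x)=\frac{\exp(e^{-t}\nu_l^\top x+b_l)}{\sum_{l'}\exp(e^{-t}\nu_{l'}^\top x+b_{l'})}. \tag{1}$$
The choice $K=2$, $\nu_2=-\nu_1$ gives the $\tanh$ network of [1]. We allow some biases to be $-\infty$. As $b$ varies, (1) then ranges over the time-$t$ scores of all mixtures with means $\nu_1,\dots,\nu_K$.

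We define $\mathcal R_K$ like $\mathcal R$, for procedures that output (1) with a *frozen* backbone. This means that $\nu_1,\dots,\nu_K\in\mathbb R^d$ depend only on the data of clients $1,\dots,m$. The biases may depend on all data. Clearly $\mathcal R_K\ge\mathcal R$.

**Constants.** The constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ may depend on $k,B,t$ and on the integers $p,D$ used below. They never depend on $d,m,n$, and they depend on $K$ only where $K$ is declared fixed.

## 3 Personalization with signed embeddings

Let $\gamma=\mathcal N(0,I)$, and let $F_\theta(x)=\exp(\theta^\top x-\|\theta\|^2/2)$ be the density of $\mathcal N(\theta,I)$ with respect to $\gamma$. For a finitely supported signed measure $\Gamma$, put $F_\Gamma=\int F_\theta\,d\Gamma(\theta)$. Let $\Gamma_t$ be the image of $\Gamma$ under $\theta\mapsto e^{-t}\theta$. If $\Gamma$ is supported in the ball of radius $R$, define
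$$s_{\Gamma,t}(x)=\operatorname{clip}\Big(\frac{\nabla F_{\Gamma_t}(x)}{F_{\Gamma_t}(x)}\Big)-x. \tag{2}$$
Here clip is the projection onto the ball of radius $Re^{-t}$, and the ratio is set to $0$ where $F_{\Gamma_t}\le0$. For a probability measure the clipping is inactive and (2) has the form (1). The only new freedom is that weights may be negative.

**Algorithm 1 (pre-training).** Each participating client forms two disjoint batches of $\lfloor n/2\rfloor$ samples.

1. The server averages $XX^\top-I$ over the first batches to get $\hat\Sigma$. It broadcasts an orthonormal basis of the span $U$ of the top $\min(k,d)$ eigenvectors. Let $P$ be the projection onto $U$.
2. Let $H_\alpha$ be the monic Hermite polynomials in the coordinates of $U$, so that $\mathbb E_{\mathcal N(\theta,I)}H_\alpha=(P\theta)^\alpha$. For $|\alpha|\le2k-1$, the server averages $H_\alpha(X)$ over the second batches to get $\hat m_\alpha$.
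3. Among probability measures on at most $k$ points of $\{\theta\in U:\|\theta\|^2\le B\}$, it finds a minimizer $\tilde\Gamma$ of $\max_\alpha|\int\theta^\alpha d\tilde\Gamma-\hat m_\alpha|$. The backbone is the set $\{\nu_l\}$ of distinct atoms of $\tilde\Gamma$.

**Algorithm 2 (new client).** The client has samples $X_1,\dots,X_n$ and downloads the backbone.

1. It computes $G_{ll'}=\exp(\nu_l^\top\nu_{l'})$ and $y_l=\frac1n\sum_{a=1}^nF_{\nu_l}(X_a)$.
2. Its embedding is $\lambda=G^{-1}y$.
3. With $\hat\Gamma=\sum_l\lambda_l\delta_{\nu_l}$ and $R=\sqrt B$, it uses the score $s_{\hat\Gamma,t}$.

The matrix $G$ is invertible because it is the Gram matrix in $L^2(\gamma)$ of the linearly independent functions $F_{\nu_l}$. Our bounds do not depend on its condition number.

## 4 Theoretical analysis: linear span versus convex hull

### 4.1 Overview

For a finitely supported signed measure $\Delta$, let $M_\ell(\Delta)=\int\theta^{\otimes\ell}d\Delta$, measured in Frobenius norm. Put
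$$\|\Delta\|_{(a)}^2=\iint e^{a\theta^\top\theta'}d\Delta(\theta)\,d\Delta(\theta')=\sum_{\ell\ge0}\frac{a^\ell}{\ell!}\|M_\ell(\Delta)\|^2 .$$
Since $\langle F_\theta,F_{\theta'}\rangle_{L^2(\gamma)}=e^{\theta^\top\theta'}$, we have $\|\Delta\|:=\|\Delta\|_{(1)}=\|F_\Delta\|_{L^2(\gamma)}$.

Let $\Gamma$ be a probability measure on the ball of radius $R$. Then
$$\|F_\Delta\|_{L^4(\gamma)}\le\|\Delta\|_{(3)},\qquad \|1/F_\Gamma\|_{L^2(\gamma)}\le e^{2R^2},\qquad \int\frac{F_\Delta^2}{F_\Gamma}\,d\gamma\le e^{2R^2}\|\Delta\|^2_{(3)}. \tag{3}$$
The first inequality is Gaussian hypercontractivity: the noise operator $F_\theta\mapsto F_{\theta/\sqrt3}$ is a contraction from $L^2(\gamma)$ to $L^4(\gamma)$. The second follows from Jensen's bound $F_\Gamma(x)\ge\exp(M_1(\Gamma)^\top x-R^2/2)$. The third follows from the first two by Cauchy–Schwarz.

The next two lemmas are proved in Appendix A. The first is a version for signed measures of the moment comparisons in [11, 12].

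**Lemma 1.** *Let $\Delta$ be a signed measure on at most $r$ points of the ball of radius $R$. For every $\ell\ge0$,*
$$\|M_\ell(\Delta)\|\le\big(\sqrt r(1+2R)\big)^\ell\max_{0\le j<r}\|M_j(\Delta)\|.$$
*Hence, for each $a\ge1$, the quantities $\|\Delta\|_{(a)}$, $\|\Delta\|$ and $\max_{j<r}\|M_j(\Delta)\|$ agree up to factors that depend only on $a,r,R$.*

Taking $r=2$ gives $\|\delta_\theta-\delta_{\theta'}\|\lesssim\|\theta-\theta'\|$ for bounded $\theta,\theta'$.

**Lemma 2.** *Let $\Gamma$ be a signed measure. Suppose $\Gamma$ and $\Gamma^\star$ are together supported on at most $r$ points of the ball of radius $R$. Then for all $t\ge0$,*
$$\mathcal L_t(s_{\Gamma,t})\le C_{r,R}\,e^{-2t}\|\Gamma-\Gamma^\star\|^2.$$

The third lemma describes what pre-training learns. Its parts (b) and (c) compare the accuracy of the span with the accuracy of the atoms.

**Lemma 3.** *Let $V=\operatorname{span}\{F_{\nu_l}\}\subset L^2(\gamma)$ for the backbone of Algorithm 1. With probability at least $0.98$, for every $i$,*

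- *(a) $\|\mu_i-P\mu_i\|^2\lesssim\sqrt{d/N}$;*
- *(b) $\operatorname{dist}(F_{P\mu_i},V)^2\lesssim N^{-1/2}$;*
- *(c) $\min_l\|P\mu_i-\nu_l\|\lesssim N^{-1/(4k-2)}$.*

*Proof.* (a) Each stage uses at least $N/3$ independent samples. The mean of $\hat\Sigma$ is $\Sigma=\sum_i\bar w_i\mu_i\mu_i^\top$. For a unit vector $u$, the variables $(u^\top X)^2$ have bounded sub-exponential norm. Bernstein's inequality, a union bound over a $\frac14$-net of size $9^d$, and $N\ge d$ give $\|\hat\Sigma-\Sigma\|_{\rm op}\lesssim\sqrt{d/N}$ with probability at least $0.99$.

If $d\le k$, then $P=I$. Otherwise, since $\Sigma$ has rank at most $k$, Weyl's inequality gives $u^\top\hat\Sigma u\le\|\hat\Sigma-\Sigma\|_{\rm op}$ for every unit $u\perp U$. Hence
$$\bar w_i(u^\top\mu_i)^2\le u^\top\Sigma u\le2\|\hat\Sigma-\Sigma\|_{\rm op},$$
which proves (a).

(b) Put $\bar\Gamma=\sum_i\bar w_i\delta_{P\mu_i}$ and $\Delta=\bar\Gamma-\tilde\Gamma$. Given the first batches, $\hat m_\alpha$ has mean $\int\theta^\alpha d\bar\Gamma$ and variance $O(1/N)$. The measure $\bar\Gamma$ is feasible in step 3. By Chebyshev's inequality, with probability at least $0.99$,
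$$\max_{j<2k}\|M_j(\Delta)\|\lesssim N^{-1/2}. \tag{4}$$
Let $\psi\perp V$ have unit norm. Then $\langle\psi,F_\theta\rangle$ vanishes on the support of $\tilde\Gamma$. Using Cauchy–Schwarz, and then Lemma 1 with $r=2k$, we get
$$\sum_i\bar w_i\langle\psi,F_{P\mu_i}\rangle^2=\Big\langle\psi\otimes\psi,\int F_\theta\otimes F_\theta\,d\Delta\Big\rangle\le\|\Delta\|_{(2)}\lesssim N^{-1/2}.$$
Since $\bar w_i\ge1/(2k)$, taking the supremum over $\psi$ proves (b).

(c) We use two published facts about $k$-atomic probability measures.

- On $[-1,1]$, if the first $2k-1$ moments of two such measures differ by at most $\delta$, their Wasserstein distance $W_1$ is $O(k\delta^{1/(2k-1)})$ [11, Proposition 1].
- On $\mathbb R^r$, their $W_1$ distance is at most $k^2\sqrt r$ times the largest $W_1$ distance between their one-dimensional projections [12, Lemma 3.1].

Applied in $U$, these facts and (4) give $W_1(\bar\Gamma,\tilde\Gamma)\lesssim N^{-1/(4k-2)}$. Finally, $\bar w_i\min_l\|P\mu_i-\nu_l\|\le W_1(\bar\Gamma,\tilde\Gamma)$. ∎

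### 4.2 The minimax rate for a new client

**Theorem 1.** *In the setting of Section 2,*
$$\mathcal R\asymp\frac1n+\sqrt{\frac dN}.$$
*With probability at least $0.9$, Algorithms 1 and 2 give $\mathcal L_t\le C_{k,B}\,e^{-2t}(1/n+\sqrt{d/N})$ simultaneously for all $t\ge0$. The lower bound holds already for mixtures $w\mathcal N(\mu,I)+(1-w)\mathcal N(-\mu,I)$ in which every client has $w\in[\frac12,\frac34]$.*

*Proof of Theorem 1.* **Upper bound.** Condition on pre-training data in the event of Lemma 3. Parts (a) and (b) give $\operatorname{dist}(F_{\mu_i},V)^2\lesssim\sqrt{d/N}$. By convexity, the same bound holds for $F_{\Gamma^\star}$.

Let $\{\psi_l\}$ be an orthonormal basis of $V$. The equation $G\lambda=y$ says that $\langle F_{\hat\Gamma},\psi\rangle=\frac1n\sum_a\psi(X_a)$ for every $\psi\in V$. This average has mean $\langle F_{\Gamma^\star},\psi\rangle$. Therefore
$$\mathbb E\|\hat\Gamma-\Gamma^\star\|^2\le\operatorname{dist}(F_{\Gamma^\star},V)^2+\frac1n\sum_l\int\psi_l^2F_{\Gamma^\star}\,d\gamma.$$
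Each $\psi_l$ equals $F_\Delta$ for some $\Delta$ with at most $k$ atoms and $\|\Delta\|=1$. By (3) and Lemma 1, $\|\psi_l\|_{L^4}\lesssim1$. Also $\|F_{\Gamma^\star}\|_{L^2}\le e^{B/2}$, so each integral is $O(1)$. By Markov's inequality, with overall probability at least $0.97$, the event of Lemma 3 holds and
$$\|\hat\Gamma-\Gamma^\star\|^2\lesssim\frac1n+\sqrt{\frac dN}. \tag{5}$$
No constant so far depends on $t$. Lemma 2 completes the upper bound.

**Lower bound.** Take $\lceil k/2\rceil$ means equal to $\mu$ and the rest equal to $-\mu$, and spread the mass on each side evenly. Every participating client puts mass $\frac12$ on $\mu$, so $\bar w_i\ge1/(2k)$. The new client puts mass $w$ on $\mu$. With $\mu_t=e^{-t}\mu$ and $b=\frac12\log\frac w{1-w}$, its score is
$$s^\star(x)=\tanh(\mu_t^\top x+b)\mu_t-x.$$

Let $T(s)=\int s\,d\gamma$. By Cauchy–Schwarz and (3),
$$\|T(s)-T(s^\star)\|^2\le\mathcal L_t(s)\int\frac{d\gamma}{F_{\Gamma^\star_t}}\lesssim\mathcal L_t(s). \tag{6}$$
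Moreover $T(s^\star)=\kappa\mu_t$, where $\kappa=\mathbb E\tanh(\|\mu_t\|Z+b)$ and $Z\sim\mathcal N(0,1)$. At $b=0$ we have $\kappa=0$. For $b\in[0,1]$ and $\|\mu_t\|^2\le B$, the derivative $\partial_b\kappa$ is bounded below by a positive constant. So $\kappa\ge cb$ on this range.

*The term $1/n$.* Fix $\mu$ with $\|\mu\|^2=B$, and let $w$ be $\frac12$ or $\frac12+\frac1{4\sqrt n}$. Even with the class labels revealed, the KL divergence of the second experiment from the first is at most $\frac14$. Their total variation distance is therefore below $\frac12$. The two values of $T(s^\star)$ are at least $c/\sqrt n$ apart. By (6), an error below a small multiple of $1/n$ with probability $0.9$ would give a test with both error probabilities at most $0.1$. No such test exists.

*The term $\sqrt{d/N}$.* If $d<25$, then $\sqrt{d/N}\le5/n$ and we are done. Let $d\ge25$. By the Gilbert–Varshamov bound there are at least $e^{d/8}$ unit vectors $v$ at pairwise distance at least $1$. Set
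$$\mu=\tau v,\qquad w=\tfrac34,\qquad \tau^2=\min\{B,\tfrac1{32}\}\sqrt{d/N}.$$
A pre-training sample has KL divergence from $\gamma$ at most $\log(1+\chi^2)=\log\cosh\tau^2\le\tau^4/2$. By convexity, a sample of the new client has KL divergence from $\gamma$ at most $\tau^2/2$. Since $m\ge n$, the mutual information between a uniformly chosen $v$ and all the data is at most
$$N\tau^4/2+n\tau^2/2\le d/32.$$
By Fano's inequality, every decoder of $v$ errs with probability at least $1-(d/32+\log2)/(d/8)\ge\frac12$. The factor $\kappa$ is the same for all $v$, so the values of $T(s^\star)$ are pairwise at least $c\tau$ apart. Now (6) gives $\mathcal R\gtrsim\tau^2$. ∎

**Remark 1.** The dimension-free error $O(1/n)$ is attainable exactly when $m\gtrsim dn$. For $m=n$, every algorithm has worst-case error at least $c\sqrt d/n$. So no bound $C(d)/(mn)+C'/n$ with $C'$ independent of $d$ holds uniformly over $\|\mu\|^2\le B$, whatever $C(d)$ is. The dimension-free reading of [1, Theorem 2] thus needs a further assumption, such as separation of the components.

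**Remark 2.** The signed mixture need not be a density, but it defines a valid sampler. The score (2) differs from the true score by a bounded function. By Girsanov's theorem, the continuous reverse process started from $\gamma$ at time $T$ outputs a law $\hat q$ with
$$\mathrm{KL}(q^{(0)}\|\hat q)\le\int_0^T\mathcal L_t\,dt+\tfrac12Be^{-2T}.$$
The upper bound of Theorem 1 therefore carries over to generation.

### 4.3 The price of bias conditioning

The lower bounds rest on two facts. One mean can move while the low-order moments of the population stay fixed, and no choice of biases can compensate for a backbone that misses this mean.

Call a pair of positive integers $(p,D)$ *admissible* if $\binom{p+D}p\le k$, or if $(p,D)=(1,2k-2)$. Write $v(\theta)=(\theta^\alpha)_{|\alpha|\le D}$ for the vector of monomials of degree at most $D$.

**Lemma 4.** *Let $(p,D)$ be admissible. There is a ball $\mathcal Z\subset\mathbb R^p$ of positive radius and a family of probability measures $\sum_{i=1}^k\pi_i(z)\delta_{a_i(z)}$, $z\in\mathcal Z$, with the following properties:*

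- *$a_1(z)=z$;*
- *$\|a_i(z)\|\le1$ and $\pi_i(z)\ge1/(2k)$ for all $i$;*
- *the moments of degree at most $D$ do not depend on $z$.*

*Proof.* Choose $a_1,\dots,a_k$ in the open unit ball so that no nonzero polynomial $Q$ of degree at most $D$ satisfies
$$Q(a_i)=0\quad(i\ge1),\qquad\nabla Q(a_i)=0\quad(i\ge2). \tag{7}$$
If $\binom{p+D}p\le k$, choose them so that the vectors $v(a_i)$ span the whole space. If $(p,D)=(1,2k-2)$, any distinct points work, because (7) prescribes $2k-1$ zeros counted with multiplicity.

Consider $\Phi=\sum_i\pi_iv(a_i)$ near these points and $\pi_i=1/k$. A linear functional that annihilates the derivative of $\Phi$ in $(\pi_1,\dots,\pi_k,a_2,\dots,a_k)$ is the coefficient vector of a polynomial satisfying (7). So this derivative is surjective. By the implicit function theorem, every small change of $a_1$ can be offset by small changes of the other variables, keeping $\Phi$ fixed. The constant monomial ensures $\sum_i\pi_i=1$. ∎

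**Lemma 5.** *Let $\Pi$ project onto the first $p$ coordinates, let $\theta_0\in\mathbb R^d$, and let $0<h\le1$. Suppose that*
$$\int\|\Pi(\theta-\theta_0)\|^2d\Gamma^\star(\theta)\le\frac{h^2}4,\qquad\|\Pi(\nu_l-\theta_0)\|\ge h\quad\text{for all }l.$$
*Then the network (1) has $\mathcal L_t\ge e^{-4t}h^4/(16p)$ for every choice of biases.*

*Proof.* After multiplying $h$, $\theta_0$ and all means by $e^{-t}$, we may take $t=0$. Write $\mathcal L$ for the error, and take expectations under $q^{(0)}$. Put $g(x)=\Pi(s(x)+x-\theta_0)$, and define $g^\star$ in the same way from the true score.

Differentiating the softmax shows that $\operatorname{div}g$ is the total variance of $\Pi\nu_l$ under the weights $\omega_l(x)$. Thus
$$\operatorname{div}g+\|g\|^2=\sum_l\omega_l(x)\|\Pi(\nu_l-\theta_0)\|^2\ge h^2.$$
The same identity holds for $g^\star$, whose softmax weights are the posterior class probabilities. Hence $\operatorname{div}g^\star\ge0$ and $\mathbb E[\operatorname{div}g^\star+\|g^\star\|^2]\le h^2/4$. Since $\mathbb E\|g\|^2\le2\mathcal L+2\mathbb E\|g^\star\|^2$, we obtain
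$$\mathbb E\operatorname{div}(g-g^\star)\ge h^2/2-2\mathcal L.$$

On the other hand, $-\nabla\log q^{(0)}(X)$ is the conditional expectation of a standard Gaussian vector given $X$. So $\mathbb E\|\Pi\nabla\log q^{(0)}\|^2\le p$. The functions $g,g^\star$ are bounded with bounded derivatives, and integration by parts gives
$$\mathbb E\operatorname{div}(g-g^\star)=-\mathbb E\langle g-g^\star,\Pi\nabla\log q^{(0)}\rangle\le\sqrt{p\mathcal L}.$$
Therefore $2\mathcal L+\sqrt{p\mathcal L}\ge h^2/2$, which fails if $\mathcal L<h^4/(16p)$. ∎

**Proposition 1.** *If $(p,D)$ is admissible and $d\ge p$, then for every $K\ge1$,*
$$\mathcal R_K\gtrsim K^{-4/p}N^{-2/(D+1)}.$$
*This holds even if the biases are chosen with knowledge of the instance.*

*Proof.* Let the ball $\mathcal Z$ of Lemma 4 have centre $z_0$ and radius $\zeta\le1$. For a small constant $c_1\le\min(1,\sqrt B)$, set
$$\sigma=c_1N^{-1/(2D+2)},\qquad h=\sigma\zeta(4K)^{-1/p}.$$
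In instance $z$, the means are $\mu_i=\sigma a_i(z)\in\mathbb R^p\subset\mathbb R^d$, and every participating client has weights $\pi(z)$. The new client has any weights with $w^{(0)}_1\ge1-h^2/(16\sigma^2)$. The means lie within $2\sigma$ of each other, so the first hypothesis of Lemma 5 holds with $\theta_0=\sigma z$.

Let $\Delta$ be the difference between the population mixing measures of instances $z$ and $z_0$. Then $M_\ell(\Delta)=0$ for $\ell\le D$, and $\|M_\ell(\Delta)\|\le2\sigma^\ell$ for all $\ell$. By (3), the $\chi^2$ divergence between single pre-training samples is $O(\sigma^{2D+2})$. For small $c_1$, the laws $\mathbb P_z$ and $\mathbb P_{z_0}$ of the pre-training data are therefore within $\frac14$ in total variation, for all $z\in\mathcal Z$.

Let $E_z$ be the event that $\|\Pi\nu_l-\sigma z\|<h$ for some $l$. For any fixed backbone, $E_z$ holds on at most a fraction $K(h/(\sigma\zeta))^p=\frac14$ of the volume of $\mathcal Z$. By Fubini's theorem, some $z$ has $\mathbb P_{z_0}(E_z)\le\frac14$, and hence $\mathbb P_z(E_z)\le\frac12$. Outside $E_z$, Lemma 5 gives $\mathcal L_t\gtrsim h^4$ for all biases. ∎

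For the upper bounds, we turn a list of candidate means into a backbone.

**Lemma 6.** *Suppose that the server computes from the pre-training data a list of at most $K/(2k)$ points of $U$. Suppose also that, on the event of Lemma 3, every $P\mu_i$ lies within a known distance $\rho$ of the list. Then*
$$\mathcal R_K\lesssim\frac1n+\sqrt{\frac dN}+\rho^4.$$

*Proof.* The network $s(x)=-x$ has error at most $B$, so we may assume $\rho\le1$. Discard list points of norm above $\sqrt B+1$. Let $\{u_a\}$ be the orthonormal basis of $U$. The new backbone consists of the points $\xi\pm\sqrt k\rho\,u_a$ for all list points $\xi$. It has at most $K$ points.

The cross-polytope around $\xi$ contains the ball of radius $\rho$ around $\xi$ in $U$. So $P\mu_i$ is the mean of a probability measure $\Lambda_i$ on at most $2k$ backbone points, all within $(\sqrt k+1)\rho$ of $P\mu_i$. Expand each monomial about $P\mu_i$. The constant and linear terms cancel, so $\|M_j(\Lambda_i-\delta_{P\mu_i})\|\lesssim\rho^2$ for $j\le2k$. By Lemma 1 and Lemma 3(a), the measure $\Lambda=\sum_iw_i^{(0)}\Lambda_i$ satisfies
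$$\|\Lambda-\Gamma^\star\|^2\lesssim\rho^4+\sqrt{d/N}.$$

The client computes $\hat\Gamma$ by Algorithm 2, using the output of Algorithm 1. It then picks the probability measure $\check\Gamma$ on at most $2k^2$ points of the new backbone that is closest to $\hat\Gamma$. Since $\Lambda$ is a candidate,
$$\|\check\Gamma-\Gamma^\star\|\le\|\Lambda-\Gamma^\star\|+2\|\hat\Gamma-\Gamma^\star\|.$$
The score of $\check\Gamma$ has the form (1). Apply (5) and Lemma 2 with $R=\sqrt B+1+\sqrt k$. ∎

**Theorem 2.** *In the setting of Section 2, for every fixed width $K\ge2k^2$,*
$$\mathcal R_K\asymp\frac1n+\sqrt{\frac dN}+N^{-2/(2k-1)}.$$
*The lower bound holds for every $K\ge1$, uniformly in $K$, if the last term is multiplied by $K^{-4}$.*

*Proof of Theorem 2.* For the lower bound, combine $\mathcal R_K\ge\mathcal R$ and Theorem 1 with Proposition 1 for $(p,D)=(1,2k-2)$. For the upper bound, apply Lemma 6 to the atoms of $\tilde\Gamma$. By Lemma 3(c) we may take $\rho=CN^{-1/(4k-2)}$. ∎

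**Remark 3.** At these widths, bias conditioning reaches error $O(1/n)$ exactly when $m\gtrsim dn+n^{k-3/2}$. For $k=2$ this is the optimal number of clients, so the two-component model does not reveal the gap. For ten classes it is $dn+n^{8.5}$, against $dn$ for signed embeddings.

**Remark 4.** The gap does not depend on vanishing weights. For fixed $K$, the instances in Proposition 1 can have all weights of all clients bounded below by a constant.

Nor must the participating clients be identical. It suffices that a block of $k'\ge2$ classes, of population mass at least $k'/k$, appears in the same relative proportions at every participant. Place the $k'$-class instance on this block and reveal all other parameters. Each sample can then be simulated from one sample of that instance, so the same proof gives the bound $K^{-4}N^{-2/(2k'-1)}$. Three such classes already give the exponent $2/5<1/2$.

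### 4.4 Trading width for data

We now let the width grow with the target accuracy. A single binomial coefficient governs both bounds.

**Theorem 3.** *In the setting of Section 2, let $p,D$ be positive integers. For all $K\ge1$:*

- *(a) if $\binom{p+D}p\le k$ and $d\ge p$, then $\mathcal R_K\gtrsim K^{-4/p}N^{-2/(D+1)}$;*
- *(b) if $\binom{p+D}p>k$, then $\mathcal R_K\lesssim1/n+\sqrt{d/N}+K^{-4/p}+N^{-1/D}$.*

Part (b) uses a fixed-$k$ variant of the covering theorem of Diakonikolas and Kane [15]. Appendix A proves the form needed here. For $r\le k$, $\eta\ge0$ and a linear subspace $W$, put
$$S(W,\eta)=\{\theta\in\mathbb R^r:\|\theta\|\le1,\ \operatorname{dist}(v(\theta),W)\le\eta\}.$$

**Lemma 7.** *Let $\binom{p+D}p>k$. There are $c,C>0$ such that, whenever $\dim W\le k$ and $0<\rho\le1$, the set $S(W,c\rho^D)$ can be covered by $C\rho^{-p}$ balls of radius $\rho$.*

*Proof of Theorem 3.* Part (a) is Proposition 1. For (b), identify $U$ with $\mathbb R^r$. The linear map
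$$f\mapsto\big(B^{-|\alpha|/2}\langle f,H_\alpha\rangle\big)_{|\alpha|\le D}$$
is bounded on $L^2(\gamma)$ and sends $F_\theta$ to $v(\theta/\sqrt B)$ for $\theta\in U$. Let $W$ be the image of $V$. The server knows $W$, and $\dim W\le k$. By Lemma 3(b), every $P\mu_i/\sqrt B$ lies in $S(W,CN^{-1/4})$.

Take $\rho=C'(K^{-1/p}+N^{-1/(4D)})$ with $C'$ large. If $\rho>1$, the network $s(x)=-x$ proves the claim. Otherwise Lemma 7 covers $S(W,CN^{-1/4})$ with at most $K/(2k)$ balls of radius $\rho$. Multiply their centres by $\sqrt B$ and apply Lemma 6. ∎

**Corollary 1.** *Fix $d\ge k\ge4$. As $\varepsilon\to0$, the minimum of $KN$ over all $(K,m,n)$ in the setting of Section 2 with $\mathcal R_K\le\varepsilon$ is $\varepsilon^{-\Theta(\log k)}$, with absolute constants in the exponent. Signed embeddings reach error $\varepsilon$ with width at most $k$ and $N=O(d/\varepsilon^2)$.*

*Proof.* For $p=D=\lfloor\frac12\log_2k\rfloor$ we have $\binom{2p}p\le4^p\le k$. Part (a) gives $\varepsilon\gtrsim(KN)^{-4/p}$, that is, $KN\gtrsim\varepsilon^{-p/4}$.

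For $p=D=\lceil\log_2k\rceil\ge2$ we have $\binom{2p}p>2^p\ge k$. Part (b) gives error $\varepsilon$ with $n\asymp1/\varepsilon$, $N\asymp d\varepsilon^{-p}$ and $K\asymp\varepsilon^{-p/4}$. The last claim is Theorem 1. ∎

**Remark 5.** Theorem 3 also describes unequal budgets. Fix $d\ge k$ and integers $a\ge1$, $b\ge2$. Let $n\asymp1/\varepsilon$, $K\asymp\varepsilon^{-a}$ and $N\asymp\varepsilon^{-b}$. Error $O(\varepsilon)$ is attainable if $\binom{4a+b}b>k$, by (b) with $(p,D)=(4a,b)$. It is unattainable if $\binom{8a+4b}{4b}\le k$, by (a) with $(p,D)=(8a,4b)$. In particular, no fixed polynomial budget of width and data serves every $k$.

## 5 Conclusion

In the mixture model behind SPIRE, freezing the backbone costs nothing in the minimax rate. With $k$ shared vectors and $k$ client parameters one attains $1/n+\sqrt{d/N}$, and no algorithm does better. Requiring those parameters to be biases does have a cost once there are three classes. We found it exactly at fixed widths $K\ge2k^2$, and up to constant factors in the exponents at growing width.

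The results have limits. They are worst-case over populations, and separated classes or sufficiently diverse clients can make the problem easier. The constants grow quickly with $k$ and $B$. The bias lower bounds concern the one-layer network (1) and do not cover deep conditional networks. We have not determined the exact rate for widths below $2k^2$, or the exact exponents in the tradeoff.

## Appendix A: Proofs of the auxiliary lemmas

*Proof of Lemma 1.* Let $\delta=\max_{j<r}\|M_j(\Delta)\|$. Fix a unit vector $u$, and let $y_0,y_1,\dots$ be the distinct values of $u^\top\theta$ on the support of $\Delta$. There are at most $r$ of them, all in $[-R,R]$. At these nodes, Newton interpolation gives
$$y^\ell=\sum_{j}c_j\prod_{i<j}(y-y_i),\qquad|c_j|\le\binom\ell jR^{\ell-j},$$
where only indices $j\le\min(\ell,r-1)$ occur. The bound on $c_j$ is the mean value theorem for divided differences. The absolute values of the coefficients of the $j$th product sum to at most $(1+R)^j$. Integrating against $\Delta$ gives
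$$|\langle M_\ell(\Delta),u^{\otimes\ell}\rangle|\le(1+2R)^\ell\delta.$$

By Banach's theorem, a symmetric multilinear form on a Euclidean space attains its norm at a tuple of equal unit vectors. So the same bound holds for every entry of $M_\ell(\Delta)$ in any orthonormal basis. In a basis adapted to the span of the support, at most $r^\ell$ entries are nonzero. This proves the first claim.

Summing the series gives $\|\Delta\|_{(a)}^2\le\exp(ar(1+2R)^2)\,\delta^2$. Conversely, $\|\Delta\|_{(a)}^2\ge\|\Delta\|^2\ge\delta^2/(r-1)!$. ∎

*Proof of Lemma 2.* Put $\Delta=\Gamma-\Gamma^\star$, $f=F_{\Gamma_t^\star}$, $\varphi=F_{\Delta_t}$ and $\rho=Re^{-t}$. The true score is $\nabla f/f-x$, and $\|\nabla f/f\|\le\rho$.

Where $|\varphi|\ge f/2$, the pointwise error is at most $2\rho\le4\rho|\varphi|/f$. Elsewhere $f+\varphi>f/2$. Clipping can only reduce the error, so there it is at most
$$\Big\|\frac{\nabla\varphi-\varphi\nabla f/f}{f+\varphi}\Big\|\le\frac{2\|\nabla\varphi\|+2\rho|\varphi|}f.$$
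Squaring and integrating against $f\,d\gamma$ gives
$$\mathcal L_t\le\int\frac{8\|\nabla\varphi\|^2+32\rho^2\varphi^2}f\,d\gamma.$$

The derivative $\partial_i\varphi$ equals $F_{\Delta'}$ for the signed measure $d\Delta'=\theta_i\,d\Delta_t$. Apply (3) to $\varphi$ and to each $\partial_i\varphi$, and sum over $i$:
$$\mathcal L_t\le e^{2R^2}\sum_{\ell\ge0}\frac{3^\ell}{\ell!}\Big(8\|M_{\ell+1}(\Delta_t)\|^2+32\rho^2\|M_\ell(\Delta_t)\|^2\Big).$$
Since $M_\ell(\Delta_t)=e^{-\ell t}M_\ell(\Delta)$, Lemma 1 bounds this by $C_{r,R}\,e^{-2t}\|\Delta\|^2$. ∎

*Proof of Lemma 7.* **Exact zero sets.** The set $Z(W)=\{\theta\in\mathbb R^r:v(\theta)\in W\}$ is the zero set of $\operatorname{dist}(v(\theta),W)^2$, a polynomial of degree at most $2D$. We bound its dimension by the count used in [15]. If the dimension were at least $p$, some $p$ coordinates would be algebraically independent on $Z(W)$. Their $\binom{p+D}p>k$ monomials of degree at most $D$ would then be linearly independent functions on $Z(W)$. The vectors $v(\theta)$, $\theta\in Z(W)$, would span more than $k$ dimensions, which is impossible. So $\dim Z(W)\le p-1$.

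We use the standard entropy bound for real algebraic sets [16, Chapter 5]. If the zero set of a polynomial of degree at most $2D$ on $\mathbb R^r$ has dimension at most $p-1$, then for every $a\in(0,1]$ its intersection with the closed unit ball can be covered by $C_0a^{-(p-1)}$ open balls of radius $a$. Here $C_0\ge2$ depends only on $r,p,D$. Fix $a=1/C_0$. Then $S(W,0)$ is covered by at most $a^{-p}$ open balls of radius $a$.

**One scale.** There is $\eta_0>0$ such that, whenever $\dim W\le k$, the set $S(W,\eta_0)$ can be covered by $a^{-p}$ balls of radius $a$. Suppose not, and let $W_j$ violate this for $\eta_0=1/j$. Pass to a subsequence of constant dimension that converges to some $W$ in the Grassmannian. Let $O$ be the union of the open balls that cover $S(W,0)$. There are points $\theta_j\in S(W_j,1/j)\setminus O$. Any limit point of them lies in $S(W,0)\setminus O$, which is a contradiction.

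**Iteration.** Let $\|\xi\|\le2$ and $\rho\le\sigma\le1$. There is a matrix $A$ with $v((\theta-\xi)/\sigma)=Av(\theta)$ for all $\theta$, and $\|A\|\le C_1\sigma^{-D}$. Put $c=\eta_0/C_1$ and $S=S(W,c\rho^D)$. The map $\theta\mapsto(\theta-\xi)/\sigma$ sends the part of $S$ within distance $\sigma$ of $\xi$ into $S(AW,\eta_0)$. That part can therefore be covered by $a^{-p}$ balls of radius $a\sigma$.

Start from the unit ball and repeat this refinement. At each step discard the balls that miss $S$, so that all centres have norm at most $2$. Stop at the first $J$ with $a^J\le\rho$. Then $a^J>a\rho$, so the number of balls is at most $a^{-pJ}\le(a\rho)^{-p}$. ∎
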